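# Solution Probability of Expected Residual Minimizers for a Class of Stochastic Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Expected residual minimization returns one decision for all realizations of a stochastic vector variational inequality. We ask how often this decision solves the realized problem exactly. We consider $n$ variables and $m$ criteria that differ by independent, identically distributed, additive noise. The standard formulation has no positive distribution-free guarantee, however large $m$ is. We therefore let the scalarization weights depend on the realization and use a residual which, in the unconstrained case, is a multiple of the square root of the regularized gap function. The worst-case failure probability of its minimizers is $(1-2^{-n})^m$, up to a factor $(2m)^{O(n^2)}$. No other positive power of this residual has a positive guarantee. For continuous, non-additive, independent and identically distributed criteria on a compact set, the same upper bound holds at the solutions of a balance equation.

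**Keywords** Stochastic vector variational inequalities · Expected residual minimization · Random convex hulls · Spatial median

**Mathematics Subject Classification** 90C33, 90C15, 52A22

## 1 Introduction

The vector variational inequality (VVI) of Giannessi [1] describes decisions from which no feasible direction improves all criteria at once. When the data are random, a decision made in advance cannot be expected to solve every realization. For scalar problems, a standard response is expected residual minimization (ERM) [2, 3]. Zhao, Zhang, Yang and Lin [4] carried ERM over to the stochastic VVI (SVVI) by making the scalarization weights decision variables. Under strong monotonicity and for finitely many scenarios, they also bounded the expected distance from the decision to the random solution set.

The vector case has a feature that such distance bounds do not use. With more criteria than variables, the solution set can have interior points. A fixed decision may then be an exact solution with high probability, even under continuous noise. This paper asks whether minimizing an expected residual finds such a decision.

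For additive noise, the question is about a point lying in the convex hull of $m$ random points. The probability of this event is studied in [5–7]. The existence of points covered by many simplices goes back to the selection lemma [8]; see [9] for recent progress, including Norin's sharp constant. The closest result for our purpose is due to Hayakawa, Lyons and Oberhauser [7], who bound the probability in terms of the halfspace depth of the point. These works concern either the best point or a point whose depth is known. The depth of a residual minimizer is not known in advance, and we are not aware of an earlier distribution-free bound for it.

We study independent and identically distributed (i.i.d.) additive noise. We first show that the formulation of [4] can succeed with arbitrarily small probability. We then choose the weights separately in each realization, and find that exactly one power of the resulting residual has a guarantee. Its worst-case failure probability $Q^*(n,m)$ satisfies
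$$(1-2^{-n})^m\le Q^*(n,m)\le(2m)^{Cn^2}(1-2^{-n})^m,$$
where $C$ is an absolute constant. The bound does not involve the scale or the conditioning of the noise. It implies that $2^{n+O(\log n)}$ criteria are necessary and sufficient to guarantee success with probability $1/2$. For $m=1$, the formulation reduces to the spatial median [10], so the result can also be read as a depth theorem for a family of generalized spatial medians.

## 2 Residuals for VVI

We write $\|\cdot\|$ for the Euclidean norm and $\Lambda$ for the unit simplex in $\mathbb R^m$. We fix $\alpha>0$ and a symmetric positive-definite matrix $G$, and put $\|x\|_G=\sqrt{x^TGx}$. The set $K\subset\mathbb R^n$ is nonempty, closed and convex, with normal cone $N_K$.

Given $F=(F_1,\dots,F_m)$, let $\mathrm{Sol}(F,K)$ be the set of $x\in K$ such that
$$\big((y-x)^TF_1(x),\dots,(y-x)^TF_m(x)\big)\notin-\mathrm{int}\,\mathbb R^m_+,\qquad\forall y\in K.\tag{1}$$
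By [4, Theorem 2.1], this holds iff $-\sum_j\lambda_jF_j(x)\in N_K(x)$ for some $\lambda\in\Lambda$. The regularized gap function used in [4] is
$$g(x,\lambda):=\max_{y\in K}\Big\{(x-y)^T\sum_j\lambda_jF_j(x)-\frac\alpha2\|x-y\|_G^2\Big\}.$$

For $x\in K$ and $v\in N_K(x)$, define
$$r(x,v):=\min_{\lambda\in\Lambda}\Big\|\sum_j\lambda_jF_j(x)+v\Big\|_{G^{-1}}.\tag{2}$$
Minimization over the weights is familiar from gap functions for VVI [11] and from multiobjective steepest descent [12]. The variable $v$ plays the same role as in Robinson's normal map [13].

If $r(x,v)=0$, then $x$ solves (1). Since $(x-y)^Tv\ge0$ for $y\in K$, we also have
$$r(x,v)\ge\sqrt{2\alpha\min_{\lambda\in\Lambda}g(x,\lambda)}.$$
When $K=\mathbb R^n$, we have $v=0$ and equality holds, so $r$ vanishes exactly on the solution set.

## 3 SVVI and its Deterministic Reformulations

Now let the criteria depend on a random vector $\xi$, and write $g(x,\lambda,\xi)$ and $r(x,v,\xi)$ accordingly. The *solution probability* of $x$ is $\mathbb P\{x\in\mathrm{Sol}(F(\cdot,\xi),K)\}$. The *failure probability* is one minus this number. We use the following assumptions.

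**(A1)** $\xi=(\xi_1,\dots,\xi_m)$ has i.i.d. blocks, and $F_j(x,\xi)=f(x,\xi_j)$, where $f$ is continuous in $x$ and measurable in $\xi_j$.

**(A2)** $f(x,\xi_j)=A(x)-\xi_j$ with $\mathbb E\|\xi_1\|<\infty$, and either $K$ is compact or $A$ is strongly monotone.

Condition (A1) describes, for instance, $m$ agents drawn from one population.

The ERM formulation of [4] is
$$\min\ \mathbb E[g(x,\lambda,\xi)]\quad\text{s.t. }x\in K,\ \lambda\in\Lambda.\tag{3}$$
It uses one weight vector for all realizations, which is more than (1) requires. For example, let $K=\mathbb R$, let $F_1$ be a random constant in $\{1,2\}$, and let $F_2=-1$. Every $x$ solves every realization, but no common weight vector exists. We therefore also consider
$$\min\ \mathbb E[r(x,v,\xi)]\quad\text{s.t. }x\in K,\ v\in N_K(x).\tag{4}$$
Problem (4) changes both the treatment of the weights and the power of the residual. The first theorem shows that both changes are needed.

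**Theorem 3.1** *Let $K=\mathbb R^n$, $F_j=x-\xi_j$, $m\ge1$ and $\delta>0$. For each of the following problems there is a bounded i.i.d. noise such that every optimal solution has solution probability at most the stated value:*

(i) *problem (3): at most $\delta$;*

(ii) *problem (4) with $r^q$ in place of $r$, where $q>0$ and $q\ne1$: at most $\delta$;*

(iii) *problem (3) with $\sqrt g$ in place of $g$: at most $\frac12+\delta$.*

*Proof.* We use noise supported on a segment. Projecting an outside point onto the segment in the $G^{-1}$-norm strictly decreases its distance to every point of the segment. So all minimizers lie on the segment, and we may take $n=1$ and $G=1$. Then $x$ is a solution iff $\min_j\xi_j\le x\le\max_j\xi_j$.

Let $\xi_j\in\{0,1\}$ with $\mathbb P\{\xi_j=1\}=p$. In (3), the optimal $x$ equals $p$ for every $\lambda$. In (ii) with $q>1$, the objective on $[0,1]$ is $(1-p)^mx^q+p^m(1-x)^q$. In both cases the minimizer lies in $]0,1[$, where the solution probability is at most $mp$. It remains to take $p$ small.

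For the other cases, let $\xi_j=e^{sU_j}$, with $U_j$ uniform on $[0,1]$ and $s$ large. The minimum $U_-$ and maximum $U_+$ of the $U_j$ have densities at most $m$.

For $q<1$, the function $\chi(y):=e^{qy}-(e^y-1)_+^q$ is nonnegative and integrable on $\mathbb R$. If $\phi$ is the objective and $x=e^{st}$ with $t\ge t_0>0$, then
$$\frac{\phi(x)-\phi(0)}{x^q}=\mathbb E\big(1-e^{s(U_+-t)}\big)_+^q-\mathbb E\chi\big(s(U_--t)\big)\ge\Big(\frac{t_0}2\Big)^m(1-e^{-st_0/2})^q-\frac ms\int\chi .$$
This is positive for large $s$. Hence every minimizer has $t<t_0$ and solution probability at most $mt_0$.

In (iii), convexity and symmetry show that an optimal $x$ is also optimal with equal weights. So $x$ is a median of $\frac1m\sum_j\xi_j$, and $\mathbb P\{\max_j\xi_j\le mx\}\ge\frac12$. It follows that $\mathbb P\{\max_j\xi_j<x\}\ge\frac12-(m\ln m)/s$. □

We next describe the optimality condition of (4). For $X=(X_1,\dots,X_m)\in(\mathbb R^n)^m$, let $p(X)$ be the point of $\mathrm{conv}X$ nearest to the origin. The subdifferential of $y\mapsto\mathrm{dist}(0,y+\mathrm{conv}X)$ at $y=0$ is
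$$W(X):=\begin{cases}\{p(X)/\|p(X)\|\},&p(X)\ne0,\\ \{w:\|w\|\le1,\ w^TX_j\ge0\text{ for all }j\},&p(X)=0.\end{cases}$$
Every $w\in W(X)$ satisfies $w^TX_j\ge0$ for all $j$, strictly if $p(X)\neq0$.

**Definition 3.1** A probability measure $\mu$ on $\mathbb R^n$ is *balanced* iff, for $X_1,\dots,X_m$ i.i.d. with law $\mu$, some measurable selection $w\in W(X)$ has $\mathbb Ew=0$. Under (A1), a pair $x\in K$, $v\in N_K(x)$ is *balanced* iff the law of $G^{-1/2}(f(x,\xi_1)+v)$ is balanced.

**Theorem 3.2** *Suppose that (A1) holds.*

(i) *Under (A2), problem (4) has optimal solutions, and they are exactly the balanced pairs.*

(ii) *If $K$ is compact, a balanced pair exists even without (A2).*

*Proof.* We use the fact that the subdifferential of a finite expectation of convex functions consists of the expectations of integrable selections of the subdifferentials [14, Chapter 7].

(i) For each $y\in\mathbb R^n$, the scalar variational inequality for $A-y$ on $K$ is solvable [15, Chapter 2]. Hence $y=A(x)+v$ ranges over all of $\mathbb R^n$. Problem (4) therefore minimizes the expected $G^{-1}$-distance from $y$ to $\mathrm{conv}\{\xi_1,\dots,\xi_m\}$. This function of $y$ is finite, convex and coercive, and its optimality condition is Definition 3.1.

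(ii) For $z\in\mathbb R^n$, let $x$ be its Euclidean projection onto $K$. Put $v=z-x$ and $X_j(z)=G^{-1/2}(f(x,\xi_j)+v)$. The function
$$\Phi(z,y):=\mathbb E\big[\mathrm{dist}(0,y+\mathrm{conv}X(z))-\mathrm{dist}(0,\mathrm{conv}X(z))\big]$$
is continuous, and it is convex and 1-Lipschitz in $y$. Thus $T(z):=G^{-1/2}\partial_y\Phi(z,0)$ is upper semicontinuous with nonempty, convex, compact values.

The differences $X_j(z)-G^{-1/2}z$ are bounded by a finite random variable that does not depend on $z$. By dominated convergence, $t^Tz>0$ for all $t\in T(z)$ when $z$ lies on the boundary of a large ball centered at $0$. Kakutani's theorem gives $z$ in this ball and $t\in T(z)$ with $t^T(\tilde z-z)\ge0$ for all $\tilde z$ in the ball. Taking $\tilde z=0$ shows that $z$ is interior, and hence $t=0$. □

## 4 Analysis of the Failure Probability

Let $X_1,\dots,X_m$ be i.i.d. with law $\mu$, and put
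$$Q:=\mathbb P\{0\notin\mathrm{conv}X\},\qquad\beta:=1-Q^{1/m},\qquad H(u):=\{z:u^Tz\ge0\}.$$
We use the constants
$$M:=2(3m^2)^n,\quad\varepsilon:=\frac{3+2\ln(4mM)}m,\quad L:=(50n^4)^n,\quad\varepsilon_1:=\frac{(8n+10)\ln L}m.$$

### 4.1 Auxiliary Estimates

The first lemma is the double sampling argument of Vapnik and Chervonenkis, with a large second sample as in [16].

**Lemma 4.1** *Let $C(u)$ denote either $P\cap H(u)$, for a fixed Borel set $P$, or the set $\{z:u^Tz>0\}$. For any measurable $u=u(X)$ and $t\ge0$,*
$$\mathbb P\{X_1,\dots,X_m\in C(u),\ \mu(C(u))\le t\}\le M(t+2/m)^m.$$
*If $\varepsilon<a\le1$ and $t=a-\varepsilon$, the right-hand side is at most $a^m/4$.*

*Proof.* Draw $N=m^2$ further points. Given the event in question, Chebyshev's inequality shows that, with probability at least $3/4$, at most $tN+2m$ of all $m+N$ points lie in $C(u)$.

The sets $C(u)$ form a class of VC-dimension at most $n$. By Sauer's lemma, they cut out at most $(m+N+1)^n\le(3m^2)^n$ subsets of the indices. After a random permutation of the indices, a given subset of size at most $tN+2m$ contains the first $m$ indices with probability at most $(t+2/m)^m$. Exchangeability and a union bound give the first claim. The second follows from $(a-\varepsilon+2/m)^m\le a^me^{2-m\varepsilon}$. □

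The next lemma rests on a determinant identity for cones. A colorful form of that identity, and a covering statement of the same kind, appear in Ivanov [17, Section 4]. We prove the version we need.

**Lemma 4.2** *Let $1\le d\le n$. Let $T$ be a subset of the unit ball of $\mathbb R^d$ whose convex hull contains the ball of radius $\delta:=1/(5n^{3/2})$ about $0$. Then every $y\in\mathbb R^d$ is a nonnegative combination of $d$ vectors of $T$ whose determinant has absolute value at least $1/L$. The largest coefficient lies in $[\|y\|/n,\ L\|y\|]$.*

*Proof.* Write each vector $\pm\delta e_i$ as a convex combination of points of $T$, and average these $2d$ combinations. This gives a finitely supported random vector $Y\in T$ with $\mathbb EY=0$ and $\mathbb EYY^T\succeq(\delta^2/d)I$. For independent copies $Y_1,\dots,Y_d$, set
$$\varphi(y):=\mathbb E\big[|\det(Y_1,\dots,Y_d)|\,\mathbf 1\{y\in\mathrm{cone}(Y_1,\dots,Y_d)\}\big].$$
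This function is locally constant off the finitely many linear hyperplanes spanned by support points. Cross one such hyperplane $E$, in the direction of its unit normal $e$, at a point $y_0$ lying on no other. The jump of $\varphi$ is
$$d\,\mathbb E\big[\mathrm{vol}(Y_1,\dots,Y_{d-1})\,\mathbf 1\{Y_1,\dots,Y_{d-1}\in E,\ y_0\in\mathrm{cone}(Y_1,\dots,Y_{d-1})\}\,e^TY_d\big]=0,$$
where $\mathrm{vol}$ is the volume of the spanned parallelepiped. Hence $\varphi$ equals a constant $\varphi_0$ off these hyperplanes.

Integrate over the unit ball, whose volume is at most $2^d$. Each cone contains the simplex $\mathrm{conv}\{0,Y_1,\dots,Y_d\}$, so
$$2^d\varphi_0\ge\frac{\mathbb E\det(Y_1,\dots,Y_d)^2}{d!}=\det\mathbb EYY^T\ge(\delta^2/d)^d.$$
Thus $\varphi_0\ge1/L$. The finitely many closed cones with absolute determinant at least $1/L$ therefore cover a dense set, and hence all of $\mathbb R^d$. The bounds on the coefficients follow from the triangle inequality and Cramer's rule. □

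From now on, $\mu$ is balanced and $w$ is a selection with mean zero. Apply John's ellipsoid theorem to the seminorm $z\mapsto\mathbb E|w^Tz|$. In suitable orthonormal coordinates, it gives $S=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ with $1\ge\sigma_1\ge\dots\ge\sigma_n\ge0$ and
$$\|Sz\|\le\mathbb E|w^Tz|\le\sqrt n\,\|Sz\|,\qquad\forall z\in\mathbb R^n.\tag{5}$$
Define $\|u\|_*:=(\sum_iu_i^2/\sigma_i^2)^{1/2}$, with $0/0=0$ and $c/0=\infty$ for $c>0$. Taking $z=e_i$ in (5) gives
$$\mathbb E\|w\|_*\le n^{3/2},\qquad Q\le\mathbb E\|w\|\le n^{3/2}\sigma_1.\tag{6}$$
Finally, let
$$B:=\{b:\|b\|_*=1,\ \mu(H(b))\ge\|b\|^{1/m}-\varepsilon\}.$$
Below, a *cone* is a set closed under multiplication by positive numbers. It need not contain $0$.

**Lemma 4.3** *Suppose that $\beta+\varepsilon<1$.*

(i) *Some open halfspace $P_0=\{z:u^Tz>0\}$ has $\mu(P_0)\ge1-\beta-\varepsilon$.*

(ii) *If $P\subset P_0$ is a convex Borel cone with $\mu(P)>\varepsilon$, then some unit vector $u\in P$ satisfies*
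$$\|u\|_*\le2n^{3/2}\mu(P)^{-m},\qquad\mu(P\cap H(u))\ge\mu(P)-\varepsilon.$$

(iii) *If $Sz\ne0$, then $\sup_{b\in B}b^Tz\ge\|Sz\|/(4n^{3/2})$.*

*Proof.* (i) With probability $Q$, all $X_j$ satisfy $w^TX_j>0$. Apply Lemma 4.1 with $a=Q^{1/m}$.

(ii) Put $a=\mu(P)$. With probability $a^m$, all $X_j$ lie in $P$, and then $w$ is a unit vector in $P$. By (6) and Markov's inequality, the first bound fails for $u=w$ with probability at most $a^m/2$. By Lemma 4.1, the part of this event on which the second bound fails has probability at most $a^m/4$.

(iii) Let $\mathcal E$ be the event that $w\ne0$ and $w/\|w\|_*\notin B$. On $\mathcal E$, we have $\|w\|_*\le(\mu(H(w))+\varepsilon)^{-m}$. Split the range of $\mu(H(w))$ into intervals of length $1/m$. Lemma 4.1 gives
$$\mathbb E[\|w\|_*\mathbf 1_{\mathcal E}]\le M\sum_{l=1}^m\Big(\frac{(l+2)/m}{(l-1)/m+\varepsilon}\Big)^m\le mMe^{-(m\varepsilon-3)/2}=\frac14.$$
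Since $\mathbb Ew=0$, (5) gives $\mathbb E(w^Tz)_+\ge\|Sz\|/2$. The event $\mathcal E$ contributes at most $\|Sz\|/4$ to this expectation. By (6), its complement contributes at most $n^{3/2}\sup_{b\in B}(b^Tz)_+$. □

### 4.2 Upper Bound

Put $\sigma_{n+1}:=0$ and $\gamma_i:=1-\sigma_i^{1/m}$. The next lemma is the main step.

Its proof shrinks $P_0$ to a cone that is almost orthogonal to the first $k$ coordinate axes. Intersecting with halfspaces $H(b)$, $b\in B$, removes mass up to about $\gamma_i$ for each side of direction $i$. Paying for both sides would lose too much. We pay for only one side, and obtain the other from Lemma 4.3(ii) at a loss of $\varepsilon$.

**Lemma 4.4** *Let $\bar\varepsilon:=(2n+2)\varepsilon+2\varepsilon_1$. For $k=0,\dots,n$,*
$$\gamma_{k+1}\le\beta+\gamma_1+\dots+\gamma_k+\bar\varepsilon.\tag{7}$$

*Proof.* The case $k=0$ follows from (6), and (7) is trivial if $\sigma_k=0$. Suppose that $k\ge1$, $\sigma_k>0$ and (7) fails. Then $\beta+\bar\varepsilon<1$, so Lemma 4.3 applies.

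Write vectors as $u=(u',u'')\in\mathbb R^k\times\mathbb R^{n-k}$, and put $\hat u:=(u_i/\sigma_i)_{i\le k}$. Then
$$\|u'\|\le\|\hat u\|\le\|u\|_*,\qquad\|u''\|\le\sigma_{k+1}\|u\|_*,\qquad\|u\|\le\|u\|_*.$$
By Lemma 4.3(iii), the set $\hat B:=\{\hat b:b\in B\}$ satisfies the hypothesis of Lemma 4.2. So does its orthogonal projection onto any nonzero subspace. Set
$$t_j:=L^{-3j},\qquad\omega:=L^{-4(n+1)}\sigma_1\cdots\sigma_k.$$

Given $b_1,\dots,b_k\in B$, write $c_i:=1-\|b_i\|^{1/m}$ and $D_i:=\mathrm{vol}(b_1',\dots,b_i')$, so that $1=D_0\ge D_1\ge\dots\ge D_k$. For $0\le j\le k$, a *system of order $j$* consists of such vectors, numbers $\nu_1,\dots,\nu_k\ge0$, a vector $R\in\mathbb R^n$ and a convex Borel cone $P\subset P_0$ satisfying:

(a) $R'+\sum_{i=1}^k\nu_ib_i'=0$ and $|\det(\hat b_1,\dots,\hat b_k)|\ge L^{-(j+1)}$;

(b) $P\subset H(R)\cap H(b_1)\cap\dots\cap H(b_j)$;

(c) $\nu_i\ge t_jD_{i-1}$ for $i\le j$;

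(d) $\mu(P)\ge1-\beta-(2j+1)\varepsilon-\sum_{i\le j}c_i$;

(e) $\|R''\|\le j\omega$ and $\sum_{i=1}^k\nu_i\le j$.

A system of order $0$ is given by $P=P_0$, $R=0$, $\nu=0$ and any basis from Lemma 4.2. We show that a system of order $j<k$ yields one of order $j+1$, and that none of order $k$ exists.

*Step 1: the mass of $P$.* Consider a system of order $j$. By (a), $D_k\ge L^{-(n+1)}\sigma_1\cdots\sigma_k$, and so
$$\omega\le t_{j+1}D_j.\tag{8}$$
Expanding the determinant in (a), we find a permutation $\pi$ for which the numbers $\theta_i:=|(\hat b_i)_{\pi(i)}|\le1$ have product at least $L^{-(n+2)}$. Put $\bar\gamma_i:=\gamma_{\pi(i)}<1$. Since $\|b_i\|\ge\theta_i\sigma_{\pi(i)}$, we have $c_i\le\bar\gamma_i+m^{-1}\ln(1/\theta_i)$.

Let $\tilde c_i:=\min\{c_i,\bar\gamma_i\}$ for $i\le j$, and $\tilde c_i:=0$ for $j<i\le k$. By (d),
$$\mu(P)\ge a:=1-\beta-(2n+1)\varepsilon-\varepsilon_1-\sum_i\tilde c_i.$$
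The failure of (7) gives
$$a-\sum_i(\bar\gamma_i-\tilde c_i)>1-\gamma_{k+1}+\varepsilon+\varepsilon_1.$$
In particular, $\mu(P)>\varepsilon$. Since $0<a\le1-\tilde c_i$ for every $i$, we also have
$$a\prod_{i=1}^k\frac{1-\bar\gamma_i}{1-\tilde c_i}\ge a\Big(1-\sum_i\frac{\bar\gamma_i-\tilde c_i}{1-\tilde c_i}\Big)\ge a-\sum_i(\bar\gamma_i-\tilde c_i)\ge(1-\gamma_{k+1})(1+\varepsilon_1).$$
Raise this to the power $m$. Using $D_j\le\prod_i(1-\tilde c_i)^m$ and $(1+\varepsilon_1)^m\ge e^{m\varepsilon_1/2}=L^{4n+5}$, we obtain
$$\sigma_{k+1}\,\mu(P)^{-m}D_j\le\omega/L.\tag{9}$$
For the system of order $0$, this shows that $\sigma_{k+1}\le\omega$. For the present system, (9) and Lemma 4.3(ii) give a unit vector $u\in P$ with
$$\|u''\|\le\omega/D_j,\qquad\mu(P\cap H(u))\ge\mu(P)-\varepsilon.\tag{10}$$

*Step 2: a large remaining coefficient.* Suppose that $\nu_i\ge t_{j+1}D_j$ for some $i>j$. Relabel this index as $j+1$ and replace $P$ by $P\cap H(b_{j+1})$. This removes mass at most $c_{j+1}+\varepsilon$ and gives a system of order $j+1$. We may therefore assume that
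$$\nu_i<t_{j+1}D_j\qquad\text{for all }i>j,\tag{11}$$
which is automatic if $j=k$.

*Step 3: the vector $u$ gives a new direction.* By (a), (e), (8) and (11),
$$R^Tu+\sum_{i\le j}\nu_ib_i^Tu\le\sum_{i>j}\nu_i+\|R''\|+\sigma_{k+1}\sum_{i\le k}\nu_i\le3nt_{j+1}D_j.$$
By (b), every term on the left is nonnegative. Using (c) and $\|b_i''\|\le\omega$, we get
$$|(b_i')^Tu'|\le\frac{4nt_{j+1}D_j}{t_jD_{i-1}},\qquad i\le j.$$
Let $U:=\mathrm{span}(b_1',\dots,b_j')$, and let $b_1^*,\dots,b_j^*\in U$ be the dual basis. The norm of $b_i^*$ is the volume spanned by the other $j-1$ vectors, divided by $D_j$. Hence
$$\|b_i^*\|\le D_{i-1}/D_j.\tag{12}$$
The projection of $u'$ onto $U$ therefore has norm at most $4n^2L^{-3}\le1/4$. Also $\|u''\|\le1/4$ by (8) and (10). Since $\|u\|=1$,
$$\mathrm{dist}(u',U)\ge1/2.$$
For $j=k$ this is impossible, because $U=\mathbb R^k$.

*Step 4: extension when $j<k$.* Let $\hat U:=\mathrm{span}(\hat b_1,\dots,\hat b_j)$. The map $\hat u\mapsto u'$ is a contraction taking $\hat U$ onto $U$, so $\mathrm{dist}(\hat u,\hat U)\ge1/2$. Put
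$$\rho:=L^{-2}t_jD_j,\quad\kappa:=\frac\rho{\mathrm{dist}(\hat u,\hat U)}\le2\rho,\quad R^+:=R+\kappa u,\quad y:=\kappa u-\sum_{i>j}\nu_ib_i.$$
By (a), $(R^+)'+\sum_{i\le j}\nu_ib_i'=y'$. By (11), $\sum_{i>j}\nu_i\le\rho/2$. Therefore
$$\rho/2\le\mathrm{dist}(\hat y,\hat U)\le2\rho,\qquad\|y'\|\le3\rho.$$

Apply Lemma 4.2 in $\hat U^\perp$ to the projections of $\hat B$ and of $-\hat y$. We obtain $b_i^+\in B$ and $\nu_i^+\in[0,2L\rho]$, for $j<i\le k$, such that
$$h:=y'+\sum_{i>j}\nu_i^+(b_i^+)'\in U,\qquad\|h\|\le3nL\rho.$$
After relabeling, $\nu_{j+1}^+\ge\rho/(2n)\ge t_{j+1}D_j$. For $i\le j$, put $b_i^+:=b_i$ and $\nu_i^+:=\nu_i-h^Tb_i^*$. By (12),
$$|\nu_i^+-\nu_i|\le3nL^{-1}t_jD_{i-1}\le\tfrac12t_jD_{i-1}.\tag{13}$$
Finally, let $P^+:=P\cap H(u)\cap H(b_{j+1}^+)$. We check that these data form a system of order $j+1$.

- The equation in (a) holds because $h=\sum_{i\le j}(h^Tb_i^*)b_i'$. The new absolute determinant is at least $\mathrm{vol}(\hat b_1,\dots,\hat b_j)/L\ge L^{-(j+2)}$.
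- Property (b) follows from the definitions of $R^+$ and $P^+$.
- Property (c) and nonnegativity of the coefficients follow from (13) and the bound on $\nu_{j+1}^+$.
- Property (d) holds because, by (10), the mass removed is at most $2\varepsilon+1-\|b_{j+1}^+\|^{1/m}$.
- For (e), we have $\kappa\|u''\|\le2\rho\omega/D_j\le\omega$. The sum of the coefficients increases by at most $3n^2/L+2n/L\le1$.

Induction gives a system of order $k$, which contradicts Step 3. □

**Theorem 4.1** *There is an absolute constant $C$ such that, for all $n,m\ge1$ and every balanced law on $\mathbb R^n$,*
$$Q\le(2m)^{Cn^2}(1-2^{-n})^m.$$

*Proof.* For $m<n$, the right-hand side is at least $1$ once $C\ge1$. Let $m\ge n$, and put $s_k:=\beta+\bar\varepsilon+\gamma_1+\dots+\gamma_k$. Lemma 4.4 gives $s_{k+1}\le2s_k$ and
$$1=\gamma_{n+1}\le s_n\le2^n(\beta+\bar\varepsilon).\tag{14}$$
Hence $Q\le(1-2^{-n}+\bar\varepsilon)^m\le e^{2m\bar\varepsilon}(1-2^{-n})^m$. For $m\ge n$, the definitions give $m\bar\varepsilon=O(n^2\ln(2m))$. □

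### 4.3 Sharpness of the Exponential Rate

**Theorem 4.2** *Let $m\ge n\ge1$ and $\delta>0$. There is a balanced law supported on the vertices of a simplex with $0$ in its interior, such that one vertex has mass at most $2^{-n}+\delta$.*

*Proof.* For large $\tau$, define
$$a_0:=-\sum_{l=1}^n\tau^{2l-1}e_l,\qquad a_i:=\tau^{2i}e_i-\sum_{l>i}\tau^{2l-1}e_l\quad(1\le i\le n).$$
With $s_l:=\lambda_0+\dots+\lambda_l$, the $l$-th coordinate of $\sum_i\lambda_ia_i$ is
$$\tau^{2l}(\lambda_l-s_{l-1}/\tau).\tag{15}$$
So $0$ has a unique affine representation, and all its weights are positive. Thus the $a_i$ span a simplex with $0$ in its interior.

Every nonempty proper subset $I$ of $\{0,\dots,n\}$ has exactly one of the following types, where $1\le k\le n$:

- type $+k$: $I=\{k,\dots,n\}$;
- type $-k$: $I$ contains $k+1,\dots,n$ and some index below $k$, but not $k$.

Let $p=\sum_{i\in I}\lambda_ia_i$ be the point of $\mathrm{conv}\{a_i:i\in I\}$ nearest to $0$. We claim that $p/\|p\|\to\pm e_k$ as $\tau\to\infty$, according to the type.

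By (15), this convex hull contains a point whose coordinates above $k$ vanish. Hence $\|p\|=O(\tau^{2k})$, and $\lambda_l=s_{l-1}/\tau+O(\tau^{-2})$ for $l>k$. It follows that $s_k\to1$, and that $\lambda_l>0$ for all $l>k$ when $\tau$ is large.

Choose $i\le k$ with $\lambda_i>0$. Optimality of $p$ gives $p^T(a_l-a_i)=0$ for $l>k$. Since $\tau^{-2l}(a_l-a_i)\to e_l$, we obtain $p_l/\|p\|\to0$ for $l>k$. For type $+k$, we have $p_k>0$ and $p_l=0$ for $l<k$. For type $-k$, we have $p_k=-\tau^{2k-1}s_k$ and $|p_l|\le\tau^{2k-2}$ for $l<k$. This proves the claim.

Give $a_i$ mass $\mu_i$, and parametrize the masses by
$$\rho_k:=\frac{\mu_k}{\mu_0+\dots+\mu_k}\in\Big[\frac12-\eta,\frac12+\eta\Big],\qquad1\le k\le n.$$
Choose $\eta\in\,]0,\frac12[$ so small that $\mu_0=\prod_k(1-\rho_k)\le2^{-n}+\delta$ on this cube.

The set of sampled indices has type $+k$ with probability $\psi_k(\mu_k)$, and type $-k$ with probability $\psi_k(\mu_0+\dots+\mu_{k-1})$, where
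$$\psi_k(t):=\sum_{l=1}^m\binom ml t^l\,\mathbb P\big\{\text{the set of indices in }m-l\text{ draws is }\{k+1,\dots,n\}\big\}.$$
Since $m\ge n$, the polynomial $\psi_k$ is strictly increasing for $t\ge0$.

As $\tau\to\infty$, the continuous map $\rho\mapsto\mathbb Ew$ therefore converges uniformly to a continuous map whose $k$-th coordinate has the sign of $\rho_k-\frac12$. For large $\tau$, the Poincaré–Miranda theorem gives a point of the cube where $\mathbb Ew=0$. □

We now return to the SVVI. Let $Q^*(n,m)$ be the supremum of the failure probability over all problems satisfying (A1) and (A2), and over all optimal solutions of (4).

**Theorem 4.3** *There are absolute constants $C$ and $C'$ such that the following statements hold for all $n,m\ge1$ and every fixed $G$.*

(i) *Under (A1), every balanced pair has failure probability at most $(2m)^{Cn^2}(1-2^{-n})^m$.*

(ii) *We have*
$$(1-2^{-n})^m\le Q^*(n,m)\le(2m)^{Cn^2}(1-2^{-n})^m.$$
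*The lower bound already holds for $K=\mathbb R^n$ and $F_j=x-\xi_j$.*

(iii) *$Q^*(n,m)>1/2$ if $m<2^{n-1}$, and $Q^*(n,m)\le1/2$ if $m\ge C'n^32^n$.*

*Proof.* (i) Put $X_j=G^{-1/2}(F_j(x,\xi)+v)$. If $0\in\mathrm{conv}X$, then $r(x,v,\xi)=0$ and $x$ solves the realized problem. Apply Theorem 4.1.

(ii) The upper bound follows from (i) and Theorem 3.2(i). For the lower bound, take $K=\mathbb R^n$ and $F_j=x-\xi_j$. If $m\le n$, noise with a density makes every decision fail almost surely. If $m>n$, let $-G^{-1/2}\xi_j$ have the law of Theorem 4.2. Then $x=0$ is optimal for (4) by Theorem 3.2(i). It solves the realized problem only if all vertices are sampled, so it fails with probability at least $(1-2^{-n}-\delta)^m$. Let $\delta\to0$.

(iii) This follows from (ii) and $1-m2^{-n}\le(1-2^{-n})^m\le e^{-m2^{-n}}$. □

**Remark 4.1** The exponential dependence on $n$ comes from the formulation. Under (A1) and (A2), choose $(x,v)$ so that $A(x)+v$ is a centerpoint of the noise, that is, a point of halfspace depth at least $1/(n+1)$. By [7], a point of depth $a$ lies in the random hull with probability at least $1/2$ once $m\ge3n/a$. So $3n(n+1)$ criteria suffice for the best decision, whereas (4) can need $2^{n-1}$.

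**Remark 4.2** If a closed halfspace with $0$ on its boundary has mass $a$, then $Q\ge(1-a)^m$. By (14), for any integrable law and $m\ge n$, every minimizer of $y\mapsto\mathbb E\,\mathrm{dist}(y,\mathrm{conv}\{\xi_1,\dots,\xi_m\})$ has halfspace depth at least
$$2^{-n}-O\big(n^2\ln(2m)/m\big).$$
Theorem 4.2 shows that the constant $2^{-n}$ cannot be increased.

**Remark 4.3** Neither half of the i.i.d. assumption can be dropped. If $K=\mathbb R^n$, $F_j=x-\xi_j$ and $\xi_1=\dots=\xi_m$ has a density, every decision fails almost surely.

For independent criteria with different laws, take $n=2$ and $m\ge2$. Let $X_1$ be uniform on $\{(\pm1,-1)\}$. Let each other $X_j$ have this law with probability $p$ and equal $(0,\tau)$ otherwise. The first coordinate of $\mathbb Ew$ vanishes by symmetry. The second is positive at $p=0$, and it is negative at any fixed $p_0>0$ when $\tau$ is large. So the origin satisfies the optimality condition of (4) for some $p<p_0$, while its solution probability is at most $mp_0$.

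## 5 Conclusions

For an SVVI with i.i.d. additive noise, we have determined how reliably the formulations (3) and (4) produce exact solutions. Formulation (3) has no distribution-free guarantee. Formulation (4) has worst-case failure probability $(1-2^{-n})^m$ up to a factor polynomial in $m$, and no other positive power of its residual has a guarantee. For non-additive i.i.d. criteria, the upper bound is proved for balanced pairs; we make no such claim for minimizers of (4). Two questions remain open: whether the polynomial factor can be replaced by a constant depending only on $n$, and whether choosing $G$ from the distribution can remove the exponential dependence on $n$.

## References

1. Giannessi, F.: Theorems of alternative, quadratic programs and complementarity problems. In: Cottle, R.W., et al. (eds.) Variational Inequalities and Complementarity Problems. Wiley, New York (1980)
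2. Chen, X., Fukushima, M.: Expected residual minimization method for stochastic linear complementarity problems. Math. Oper. Res. **30**, 1022–1038 (2005)
3. Luo, M.J., Lin, G.H.: Expected residual minimization method for stochastic variational inequality problems. J. Optim. Theory Appl. **140**, 103–116 (2009)
4. Zhao, Y., Zhang, J., Yang, X., Lin, G.H.: Expected residual minimization formulation for a class of stochastic vector variational inequalities. J. Optim. Theory Appl. (2017). doi:10.1007/s10957-016-0939-5
5. Wagner, U., Welzl, E.: A continuous analogue of the upper bound theorem. Discrete Comput. Geom. **26**, 205–219 (2001)
6. Cascos, I.: Depth functions based on a number of observations of a random vector. Working Paper 07-29, Universidad Carlos III de Madrid (2007)
7. Hayakawa, S., Lyons, T., Oberhauser, H.: Estimating the probability that a given vector is in the convex hull of a random sample. Probab. Theory Relat. Fields (2023). arXiv:2101.04250
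8. Bárány, I.: A generalization of Carathéodory's theorem. Discrete Math. **40**, 141–152 (1982)
9. Lopez, A., Soberón, P.: Asymptotically sharp bounds for the number of Tverberg partitions. arXiv:2612.22686 (2026)
10. Vardi, Y., Zhang, C.H.: The multivariate $L_1$-median and associated data depth. Proc. Natl. Acad. Sci. USA **97**, 1423–1426 (2000)
11. Charitha, C., Dutta, J.: Regularized gap functions and error bounds for vector variational inequalities. Pac. J. Optim. **6**, 497–510 (2010)
12. Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. **51**, 479–494 (2000)
13. Robinson, S.M.: Normal maps induced by linear transformations. Math. Oper. Res. **17**, 691–714 (1992)
14. Shapiro, A., Dentcheva, D., Ruszczyński, A.: Lectures on Stochastic Programming: Modeling and Theory. SIAM, Philadelphia (2009)
15. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
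16. Komlós, J., Pach, J., Woeginger, G.: Almost tight bounds for ε-nets. Discrete Comput. Geom. **7**, 163–173 (1992)
17. Ivanov, G.: A colorful quantitative Helly theorem for volume. arXiv:2609.25671 (2026)
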